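# Optimal Running Times for the Constrained Existence of Weak Subgame Perfect Equilibria with ω-Regular Boolean Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider turn-based games with $n$ players on a finite graph, where each player has an ω-regular Boolean objective. Brihaye, Bruyère, Goeminne and Raskin showed that the constrained existence problem for weak subgame perfect equilibria (weak SPEs) is NP-complete or PSPACE-complete for seven classical kinds of objectives. For each of these kinds, we solve the problem in time $\beta^n$ times a polynomial, and we prove that $\beta$ cannot be lowered unless the Strong Exponential Time Hypothesis fails. The base $\beta$ is $2$ for Co-Büchi and Parity, $3$ for Reachability and Safety, $k+1$ for Rabin with $k$ pairs, $\max(2,k)$ for Streett with $k$ pairs, and $1+\binom{d-1}{\lfloor (d-1)/2\rfloor}$ for Muller with $d\ge2$ colors. The same bounds hold for SPEs when the number of pairs or colors is fixed. We also answer a question of these authors. With $n$ as the only parameter, the problem for weak SPEs with Rabin or Streett objectives is fixed parameter tractable if and only if FPT = W[P], and with Muller objectives it is W[SAT]-hard.

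## 1 Introduction

*Multiplayer games on graphs* model systems whose components pursue their own goals. A standard notion of rational behavior in such games is the *subgame perfect equilibrium* (SPE): after no history can a player gain by changing his strategy. A *weak SPE* [6] only has to resist changes that affect finitely many histories. Equilibria always exist for ω-regular Boolean objectives [17]. The relevant algorithmic question is therefore the *constrained existence problem*, which asks for an equilibrium where prescribed players win and prescribed players lose.

Brihaye, Bruyère, Goeminne and Raskin [4] classified this problem for weak SPEs. It is NP-complete for Co-Büchi, Parity, Muller, Rabin and Streett objectives, and PSPACE-complete for Reachability and Safety objectives. It is P-complete for Explicit Muller objectives and, by later work, for Büchi objectives (see [14]).

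For the seven hard cases, the estimates of [4] give the running time $16^n\tau^2N^{O(1)}$. Here $n$ is the number of players, $N$ is the input size, and $\tau$ is the cost of finding a play with a given payoff. Their parameterized bound on $\tau$ is polynomial for Co-Büchi and Parity, exponential in $n$ for Reachability and Safety, and doubly exponential in the total number of pairs or colors for Rabin, Streett and Muller. They do not claim tightness. They ask whether the last three cases really need a parameter besides $n$.

**Main contributions.**

- For all seven hard cases we give an algorithm running in time $\beta^nN^{O(1)}$, with $\beta$ as in Table 1. For Rabin, Streett and Muller objectives, this replaces a double exponential by a single one.
- We prove that every base in Table 1 is *optimal* under the Strong Exponential Time Hypothesis (SETH). This sharpens each NP- and PSPACE-completeness result of [4] to an exact exponential rate.
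- We answer the question of [4]. With parameter $n$ alone, the problem is W[P]-hard for Rabin and Streett objectives and W[SAT]-hard for Muller objectives. Conversely, all three are fixed parameter tractable if FPT = W[P]. For Streett objectives, the parameter $n$ does suffice when only boundedly many players are required to lose.

**Related work and additional contributions.** For SPEs with Parity objectives, the problem is NP-complete, and fixed parameter tractable in the numbers of players and colors [3]. It is EXPTIME-complete for ω-recognizable preferences [8]. Our matching bounds extend to SPEs when the number of pairs or colors is fixed. Tight lower bounds for two-player zero-sum Rabin games, in terms of the number of pairs, appear in [9]. We know of no earlier optimal base for the problems studied here.

Several of our tools are borrowed. Section 3 adapts the negotiation games of [12, 3], whose counterpart for weak SPEs is the fixpoint of [4] and the weak negotiation function of [2]. We claim no novelty for that section. Treating a reachability game layer by layer comes from [5]. Chains of clauses that a dissatisfied player can leave come from [18, 4], and encoding groups of variables is a technique of [16]. What is new is the accounting that yields the bases, the gadgets that match them, and the parameterized hardness results.

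**Structure of the paper.** Section 2 gives the definitions. Section 3 characterizes equilibrium outcomes. Section 4 states and proves the complexity results. Section 5 concludes.

## 2 Preliminaries

**Multiplayer Boolean games.** A *game* consists of:

- a set $\Pi$ of $n$ players;
- a finite directed graph $(V,E)$ in which each vertex $v$ has a nonempty set $\mathrm{Succ}(v)$ of successors;
- a partition $(V_i)_{i\in\Pi}$ of $V$, with possibly empty parts;
- an *objective* $\mathrm{Obj}_i\subseteq V^\omega$ for each player.

Player $i$ *owns* the vertices of $V_i$. *Plays* are infinite paths and *histories* are nonempty finite paths. Player $i$ *wins* the plays in $\mathrm{Obj}_i$ and *loses* the others. The *payoff* of a play is the vector in $\{0,1\}^\Pi$ indicating its winners.

Let $\mathrm{Inf}(\rho)$ be the set of vertices that a play $\rho$ visits infinitely often. We use the following objectives.

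- *Reachability*, *Safety*: a given set $F$ is visited, respectively never visited.
- *Büchi*, *Co-Büchi*: $\mathrm{Inf}(\rho)$ meets, respectively avoids, a given set $F$.
- *Parity*: for a coloring $\Omega:V\to\{1,\dots,d\}$, the maximum of $\Omega(\mathrm{Inf}(\rho))$ is even.
- *Muller*: $\Omega(\mathrm{Inf}(\rho))$ belongs to a given list $\mathcal F$ of sets of colors.
- *Rabin*: for one of the given pairs $(G_j,R_j)_{j\le k}$, the set $\mathrm{Inf}(\rho)$ meets $G_j$ and avoids $R_j$.
- *Streett*: the complement of the Rabin objective with the same pairs.

All players have the same kind of objective, each with his own sets or coloring. Apart from Reachability and Safety, these objectives are *prefix-independent*: removing a finite prefix of a play does not change its winners.

**Solution concepts.** A *strategy* of player $i$ maps each history ending in $V_i$ to a successor of its last vertex. Fix an initial vertex $v_0$ and a profile $\sigma$ of strategies. After a history $h$ from $v_0$, the profile produces a play from the last vertex of $h$, called the *subgame outcome* after $h$. Its payoff is evaluated on the whole play, $h$ included. The subgame outcome after $v_0$ is the *outcome* of $\sigma$.

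The profile is an *SPE* if there is no history after which a losing player can win by changing only his own strategy. It is a *weak SPE* if this holds for changes on finitely many histories. Every SPE is a weak SPE. We use two known facts.

**Fact 1** ([17]). *A game with ω-regular objectives has an SPE from every vertex. In particular, so does each of its subgames.*

**Fact 2** ([11]). *Given a graph, a vertex and a Streett objective, one can decide in polynomial time whether some infinite path from that vertex satisfies the objective.*

**Constraint problem.** An instance consists of a game, a vertex $v_0$ and thresholds $x\le y$ in $\{0,1\}^\Pi$. The *constraint problem for weak SPEs* asks for a weak SPE from $v_0$ whose outcome has a payoff $p$ with $x\le p\le y$. The problem for SPEs is analogous.

We write $N$ for the size of the instance, with sets encoded as bit vectors. Running times refer to a random access machine. Put
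$$\mu_d=\binom{d-1}{\lfloor (d-1)/2\rfloor}.$$

| Objectives | Base $\beta$ |
|---|---|
| Co-Büchi, Parity | $2$ |
| Reachability, Safety | $3$ |
| Rabin, at most $k$ pairs per player ($k\ge1$) | $k+1$ |
| Streett, at most $k$ pairs per player ($k\ge1$) | $\max(2,k)$ |
| Muller, at most $d$ colors per player ($d\ge2$) | $1+\mu_d$ |

*Table 1: Bases for the constraint problem, optimal under SETH.*

From SETH [15] we need only this consequence: for no $\delta>0$ can satisfiability of CNF formulas $\varphi$ with $m$ variables be decided in time $(2-\delta)^m|\varphi|^{O(1)}$.

A problem with parameter $\kappa$ is in FPT if it can be solved in time $f(\kappa)N^{O(1)}$ for a computable $f$. It is in W[P] if it can be solved nondeterministically in such time with $f(\kappa)\log N$ guessed bits. One has FPT ⊆ W[1] ⊆ W[SAT] ⊆ W[P] (see [13]).

## 3 Characterization

In this section all objectives are ω-regular and prefix-independent. We describe equilibrium outcomes by a set of vertices whose owners must win.

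**Negotiation.** Let $D\subseteq V$. A play is *$D$-consistent* if it is won by the owner of every vertex of $D$ that it visits. A *$(D,i)$-proposal* is a $D$-consistent play lost by player $i$.

**Definition 3.** The *negotiation against $i$* is played in rounds by Prover and Challenger. Prover chooses a $(D,i)$-proposal from the current vertex, and loses if there is none. Challenger may stop, in which case Prover wins. Otherwise he chooses a prefix of the proposal ending in $V_i$, together with any successor of its last vertex. This successor becomes the current vertex.

In an infinite negotiation, the chosen prefixes concatenate into a play. In the *weak variant*, Prover wins all infinite negotiations. In the *strong variant*, she wins those whose play is lost by $i$.

Fix a variant. Let $P_i(D)$ be the set of vertices from which Prover has a winning strategy. Since Challenger may choose a prefix with a single vertex,
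$$v\in V_i\cap P_i(D)\ \Longrightarrow\ \mathrm{Succ}(v)\subseteq P_i(D).\tag{1}$$
Define
$$\Phi(D)=\bigcup_{i\in\Pi}\bigl(V_i\setminus P_i(D)\bigr).$$
Enlarging $D$ removes proposals, so $\Phi$ is monotone. Its least fixpoint $D^*$ is reached from $\emptyset$ in at most $|V|$ iterations. It is contained in every $D$ with $\Phi(D)\subseteq D$.

**Example 4.** Take one player, edges $a\to a$, $a\to b$, $b\to b$, and the Büchi set $\{a\}$. In the weak variant, Prover can propose $ab^\omega$ whenever the current vertex is $a$, so $D^*=\emptyset$. In the strong variant, Challenger builds $a^\omega$, so $D^*=\{a\}$.

**Equilibrium outcomes.**

**Theorem 5** (Characterization). *In the weak (respectively strong) variant, a play from $v_0$ is the outcome of a weak SPE (respectively an SPE) if and only if it is $D^*$-consistent.*

*Proof.* Let $\sigma$ be an equilibrium of the relevant kind. Let $D_\sigma$ be the set of vertices $v$ whose owner wins the subgame outcome after every history from $v_0$ ending in $v$. By prefix-independence, all subgame outcomes are $D_\sigma$-consistent.

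Let $v\in V_i\setminus D_\sigma$, and take a history $h$ ending in $v$ after which $i$ loses. Let Prover always propose the subgame outcome after the extension of $h$ built so far. After finitely many rounds, this extension followed by her proposal results from a finite change of $\sigma_i$. It is therefore lost by $i$, and the proposal is legal. An infinite negotiation builds a play consistent with the strategies of the other players, which is lost by $i$ if $\sigma$ is an SPE. Hence $v\in P_i(D_\sigma)$.

We get $\Phi(D_\sigma)\subseteq D_\sigma$, so $D^*\subseteq D_\sigma$, and the outcome of $\sigma$ is $D^*$-consistent. By Fact 1, this also shows that a $D^*$-consistent play exists from every vertex.

Conversely, let $\rho$ be $D^*$-consistent. We build a profile that follows a *current play*, initially $\rho$, and maintains at most one negotiation. Suppose that player $i$ leaves the current play at $v$ by moving to $v'$.

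- If a negotiation against $i$ is in progress, the move is treated as Challenger's. Prover's answer becomes the current play.
- Otherwise, if $v\notin D^*$, then $v'\in P_i(D^*)$ by (1). We start a new negotiation against $i$ from $v'$, in which Prover uses a winning strategy. Her first proposal becomes the current play.
- Otherwise we drop any negotiation and follow some $D^*$-consistent play from $v'$.

Consider a history after which $i$ loses, and a deviation of $i$ that changes the subgame outcome. The current play is $D^*$-consistent, so his first departure occurs outside $D^*$. From then on, a negotiation against $i$ is in progress. If he departs finitely often, he eventually follows a proposal and loses. Infinitely many departures need only be considered in the strong variant, where he loses because Prover's strategy is winning. ∎

The vertices of $V_i$ on a $(D^*,i)$-proposal lie outside $D^*=\Phi(D^*)$, hence in $P_i(D^*)$. By (1), every reply to such a proposal leads into $P_i(D^*)$. Therefore
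$$v\in P_i(D^*)\iff\text{there is a }(D^*,i)\text{-proposal from }v.\tag{2}$$

## 4 Complexity of the constraint problem

**Optimal bases.** Our main result is the following.

**Theorem 6.** *Consider a kind of objective from Table 1, with base $\beta$.*

1. *The constraint problem for weak SPEs can be solved in time $\beta^nN^{O(1)}$, with a polynomial that does not depend on $k$ or $d$.*
2. *The constraint problem for SPEs can be solved in time $\beta^nN^{O(1)}$ when the number of pairs (Rabin, Streett) or colors (Parity, Muller) is fixed. The polynomial may depend on that number.*
3. *Under SETH, neither problem can be solved in time $(\beta-\varepsilon)^nN^{O(1)}$ for any $\varepsilon>0$. This holds for each fixed $k$ and $d$ in the table, and with three colors for Parity.*

We prove the upper bounds first for prefix-independent objectives and then for Reachability and Safety. The lower bounds follow in the same order.

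**Upper bounds for prefix-independent objectives.** Say that player $i$ has a *$(w_i,l_i)$-cover* if, for every vertex $u$, there are two lists of polynomial-size Streett objectives, of lengths at most $w_i$ and $l_i$, with the following property. Among the plays that visit $u$ infinitely often, the union of the first list is $\mathrm{Obj}_i$ and the union of the second is its complement. We call the members of these lists *winning pieces* and *losing pieces*.

**Lemma 7.** *The following covers exist. They can be listed in time $(w_i+l_i)N^{O(1)}$.*

- *$(1,1)$ for Co-Büchi and Parity;*
- *$(k,1)$ for Rabin and $(1,k)$ for Streett, with $k$ pairs;*
- *$(\mu_d,\mu_d)$, and also $(N,N)$, for Muller with $d$ colors.*

*Proof.* A Streett pair $(G,R)$ says that if $G$ is visited infinitely often, then so is $R$. Parity says that if an odd color occurs infinitely often, then so does a larger even color. This is a Streett objective, and so is its complement. Co-Büchi is Parity with colors $2$ and $3$.

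A single Rabin pair $(G,R)$ is the Streett objective with pairs $(V,G)$ and $(R,\emptyset)$. This gives the second item.

For Muller objectives, let $S_1\subset\dots\subset S_t$ be a nonempty chain of sets of colors. A set $S$ belongs to the chain exactly when $S_1\subseteq S\subseteq S_t$ and, for each $c\in S$, the least $S_j$ containing $c$ is included in $S$. For $S=\Omega(\mathrm{Inf}(\rho))$, this is expressed by $O(d^2)$ Streett pairs of the forms
$$(V,\Omega^{-1}(c)),\qquad(\Omega^{-1}(c),\emptyset),\qquad(\Omega^{-1}(c),\Omega^{-1}(c')).$$

If $u\in\mathrm{Inf}(\rho)$, then $S$ contains $\Omega(u)$. The sets containing this color form a Boolean lattice of dimension $d-1$. The symmetric chain decomposition [7] partitions this lattice into $\mu_d$ chains, and its recursive construction takes time $2^dd^{O(1)}=\mu_dd^{O(1)}$. Intersect each chain with $\mathcal F$ and with its complement. The nonempty intersections are chains, and they give the winning and losing pieces.

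For the $(N,N)$-cover, take one winning piece for each member of $\mathcal F$. Viewed as a bit vector, a set outside $\mathcal F$ has a shortest prefix that is not a prefix of any member of $\mathcal F$. There are at most $\max(1,d|\mathcal F|)\le N$ such prefixes. Each prescribes some colors to occur infinitely often and others finitely often, which is a Streett objective. ∎

A *path test* receives a set $D\subseteq V$, thresholds $x\le y$, and a polynomial-size graph with a start node. The nodes are labeled by vertices of $V$, and the labels determine objectives, owners and membership in $D$. The test asks for an infinite $D$-consistent path from the start node with payoff between $x$ and $y$.

**Lemma 8.** *A path test is a disjunction of at most $|V|\prod_i t_i$ polynomial-size instances of the problem of Fact 2, where*
$$t_i=\begin{cases}l_i&\text{if }y_i=0,\\ w_i&\text{if }x_i=1,\\ 1+w_i&\text{otherwise.}\end{cases}$$

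*Proof.* Choose a vertex $u$ and impose the pair $(V,\{u\})$. Then choose one option for each player $i$.

- If $y_i=0$, impose a losing piece and delete the nodes labeled in $D\cap V_i$.
- If $x_i=1$, impose a winning piece.
- Otherwise, either impose a winning piece, or impose nothing and delete the nodes labeled in $D\cap V_i$.

The conjunction of the imposed conditions is a Streett objective. A path is $D$-consistent exactly when, for each $i$, it is won by $i$ or avoids $D\cap V_i$. So a path passes the test if and only if, for some choice, it survives the deletions and satisfies the conjunction. ∎

**Lemma 9.** *The set $P_i(D)$ can be computed in polynomial time with polynomially many path tests, whose thresholds only require that $i$ loses. In the strong variant, we assume that the number of pairs or colors is fixed.*

*Proof.* For $Y\subseteq V$, let $\mathrm{Pre}(Y)$ be the set of vertices having a proposal to which all replies of Challenger lead into $Y$. Membership is a path test, after deleting the vertices of $V_i$ with a successor outside $Y$. In the weak variant, Prover only has to avoid getting stuck. Thus $P_i(D)$ is the greatest fixpoint of $\mathrm{Pre}$.

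In the strong variant, $\mathrm{Obj}_i$ is recognized by a deterministic parity automaton of bounded size. It reads the color of each vertex, or its $2k$ membership bits. Let $A$ be its set of states and $1,\dots,c$ its priorities.

Play the negotiation on positions $(v,a)\in V\times A$. Give each reply of Challenger the largest priority seen along the prefix he chooses. Prover then wins an infinite negotiation exactly when the largest priority occurring infinitely often among the replies is odd. Proposals that allow the same pairs (priority, new position) can be identified, so this is a finite parity game.

Let $\mathrm{Pre}(Y_1,\dots,Y_c)$ be the set of positions having a proposal such that, for each $m$, all replies of priority $m$ lead into $Y_m$. By the fixpoint formula for parity games [10], Prover's winning region is the nested fixpoint of this operator. The variable $Y_c$ is outermost, and we take greatest fixpoints for odd indices and least fixpoints for even ones. Plain iteration evaluates the operator $O((|V||A|+1)^c)$ times.

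Membership in $\mathrm{Pre}(Y_1,\dots,Y_c)$ is again a path test. Its nodes are the triples $(v,a,m)$, where $m$ is the largest priority seen so far. We delete those with $v\in V_i$ for which $(v,a)$ has a successor outside $Y_m$. ∎

*Proof of Theorem 6, parts 1 and 2, for prefix-independent objectives.* The *decision algorithm* computes $D^*$ by iterating $\Phi$ with Lemma 9. It then makes one path test from $v_0$, with $D^*$ and the thresholds of the instance. It is correct by Theorem 5 and makes polynomially many tests. By Lemma 7, $t_i\le\max(1+w_i,l_i)\le\beta$ for every player. By Lemma 8 and Fact 2, each test takes time $\beta^nN^{O(1)}$. ∎

**Upper bounds for Reachability and Safety.** Let $F_i$ be the set defining the objective of player $i$. The *extended game* has vertices $(v,I)$, where $I\subseteq\Pi$ records the players $i$ such that $F_i$ has been visited, the current vertex included. Its histories from the initial vertex correspond bijectively to those of the original game.

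Along a play, $I$ increases to a *limit* $J$. The winners are $J$ for Reachability and $\Pi\setminus J$ for Safety. These are Büchi objectives on the extended graph, so Section 3 applies.

*Proof of Theorem 6, parts 1 and 2, for Reachability and Safety.* Call the set $L_I$ of vertices $(v,I)$ a *layer*. We treat the layers by decreasing $|I|$. For each one we compute $D^*\cap L_I$ and, for all $J\supseteq I$, the bits
$$T(v,I,J)=1\iff\text{some }D^*\text{-consistent play from }(v,I)\text{ has limit }J.$$
Fix $I$. Call a vertex $(v',I')$ *higher* if $I'\supsetneq I$. For $X\subseteq L_I$, put $D_X=X\cup(D^*\setminus L_I)$.

*Step 1: finding plays.* Given $X,Z\subseteq L_I$ and $J\supseteq I$, we can find in polynomial time the vertices of $L_I$ from which some $D_X$-consistent play with limit $J$ avoids $Z$. Delete $Z$ and the vertices of $X$ whose owner loses when the limit is $J$. If $J=I$, look for an infinite path in what remains of $L_I$. Otherwise, look for a path in what remains, followed by an edge to a higher vertex $(v',I')$ with $I'\subseteq J$ and $T(v',I',J)=1$.

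*Step 2: computing $P_i(D_X)\cap L_I$.* Only higher vertices are reachable from higher vertices, so $P_i(D_X)$ and $P_i(D^*)$ agree on them. By (2), we can read from $T$ which higher successors of $L_I$ belong to $P_i(D^*)$. This takes time $2^{n-|I|}N^{O(1)}$.

For $Y\subseteq L_I$, let $Z_Y$ be the set of vertices of player $i$ in $L_I$ that have a successor which is neither in $Y$ nor a higher vertex of $P_i(D^*)$. Let $\mathrm{Pre}(Y)$ be the set of vertices of $L_I$ having a $(D_X,i)$-proposal that avoids $Z_Y$. We compute it by applying Step 1 to every $J\supseteq I$ for which $i$ loses.

A higher vertex of player $i$ on such a proposal lies outside $D^*$. By (1), all its successors are winning for Prover. Hence $\mathrm{Pre}(Y)$ is exactly the set from which Prover can force every reply to lead into $Y$ or to a higher vertex that she wins.

A negotiation that stays in $L_I$ forever builds a play with limit $I$, so all such negotiations have the same winner. If this winner is Prover, $P_i(D_X)\cap L_I$ is the greatest fixpoint of $\mathrm{Pre}$. Otherwise it is the least fixpoint.

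*Step 3: computing $D^*\cap L_I$.* Iterate $X\mapsto\Phi(D_X)\cap L_I$ from $\emptyset$, and let $X^*$ be the limit. Monotonicity gives $X^*\subseteq D^*$. Moreover $\Phi(D_{X^*})\subseteq D_{X^*}$: inside $L_I$ this is the fixpoint equation, and outside $L_I$ it follows from $\Phi(D_{X^*})\subseteq\Phi(D^*)=D^*$. Hence $X^*=D^*\cap L_I$. Step 1 with $X=X^*$ and $Z=\emptyset$ now gives the bits $T(v,I,J)$.

Each iteration above stabilizes within $|V|$ steps, so the layer costs $2^{n-|I|}N^{O(1)}$. As $\sum_{I\subseteq\Pi}2^{n-|I|}=3^n$, the total is $3^nN^{O(1)}$. By Theorem 5, the answer can be read from $T$ at the initial vertex. ∎

**Lower bounds.** Each reduction produces an SPE meeting the thresholds from a positive instance, and has no weak SPE meeting them for a negative one. It therefore applies to both problems. We construct SPEs with the following lemma.

**Lemma 10.** *Let $\rho$ be a play from $v_0$. Suppose that whenever a loser of $\rho$ can leave $\rho$ at one of his vertices, the subgame he enters has an SPE that he loses. Then $\rho$ is the outcome of an SPE.*

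*Proof.* Follow $\rho$. After the first departure, play an SPE of the subgame entered. Use the one from the hypothesis if the departing player loses $\rho$, and any one otherwise (Fact 1). Off $\rho$, the profile is an SPE by construction. On $\rho$, winners cannot improve, and a loser who departs faces an SPE that he loses. ∎

The reductions for Theorem 6 share a skeleton. Let $\varphi$ be a CNF formula with $m$ variables and $r$ nonempty clauses. We will choose a constant $b$ and a finite set $C$ of *codewords*. Put $\ell=\lfloor\log_2|C|\rfloor$. Split the variables into $\lceil m/\ell\rceil$ groups of size at most $\ell$. For each group, fix a surjection from $C$ onto its truth assignments.

A *term* is a pair $(\gamma,c)$ of a group and a codeword. It *supports* a clause if the assignment of $\gamma$ named by $c$ satisfies a literal of that clause. Thus:

> $(\star)$ $\varphi$ is satisfiable if and only if one can select a supporting term for each clause, using at most one codeword for each group.

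The game has $b$ players for each group and at most two further players. One of these is player $0$, who owns every vertex not explicitly given to another player. The *clause chain* has vertices $s_1,\dots,s_{r+1}$. For each term supporting clause $j$, it has a fresh *term path* from $s_j$ to $s_{j+1}$. A *guard of $i$* is a vertex of a term path that is owned by $i$ and has one additional edge, its *exit*.

The games will have size polynomial in $|\varphi|$, and $n\le b\lceil m/\ell\rceil+2$. We will be able to make $\ell/b$ arbitrarily close to $\log_2\beta$. Given $0<\varepsilon<1$, we can then fix $b$ with $(\beta-\varepsilon)^{b/\ell}<2$. An algorithm running in time $(\beta-\varepsilon)^nN^{O(1)}$ would decide $\varphi$ in time
$$\bigl((\beta-\varepsilon)^{b/\ell}\bigr)^m|\varphi|^{O(1)},$$
contradicting SETH. It remains to build the games.

*Proof of Theorem 6, part 3, for prefix-independent objectives.* Identify $s_{r+1}$ with the initial vertex $s_1$, so that the chain becomes a ring. A codeword assigns one of $\beta$ *values* to each of the $b$ players of a group, so $|C|=\beta^b$. The path of $(\gamma,c)$ is a concatenation of *gadgets*: one for each player $i$ of $\gamma$, with value $c_i$.

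*Rabin.* The values are $0,\dots,k$. Player $i$ has the pairs $(V,R^i_j)_{1\le j\le k}$, where the sets $R^i_j$ contain only gadgets of $i$.

- The gadget of value $0$ is one vertex lying in every $R^i_j$.
- The gadget of value $a\ge1$ is a guard of $i$ lying in $R^i_j$ exactly for $j\ne a$.

All exits lead to a sink, that is, a vertex whose only edge is a self-loop. Player $0$ has the Co-Büchi objective of avoiding the sink, and he is required to win. All other players win at the sink. For $k=1$, all objectives are Co-Büchi. This case therefore also covers Co-Büchi, Parity, and Streett with one pair.

*Muller.* Put $h=\lfloor(d-1)/2\rfloor$. The values are $0$ and the $\mu_d$ sets $S\subseteq\{1,\dots,d-1\}$ of size $h$. The family of player $i$ consists of the corresponding sets $S\cup\{d\}$. He gives color $d$ to his guards and to all ring vertices outside his gadgets.

- The gadget of value $0$ is a path that shows him all $d$ colors.
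- The gadget of value $S$ is a guard of $i$, followed by a path that shows him the colors of $S$.

The exit of his guards leads to a closed cycle on which he wins. Player $0$ uses two colors to win exactly the plays that stay in the ring, and he is required to win.

Both constructions have the following two properties for plays that stay in the ring.

(a) If gadgets of $i$ with two different values are traversed infinitely often, then $i$ loses and one of his guards is visited.

(b) If all traversed gadgets of $i$ have the same value, then $i$ wins or none of his guards is visited.

For (a), one of the two values is nonzero, so a guard is visited. In the Rabin case, every $R^i_j$ is visited infinitely often. In the Muller case, more than $h$ colors other than $d$ occur infinitely often, since $h<d-1$. For (b), the value $0$ involves no guard, the value $a\ge1$ avoids $R^i_a$, and the value $S$ shows exactly the colors $S\cup\{d\}$.

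Consider a weak SPE whose outcome is won by player $0$. This outcome stays in the ring. It visits no guard of a loser, since taking the exit would be a profitable change on one history. For each clause, select a term whose path is traversed infinitely often. By (a) and $(\star)$, $\varphi$ is satisfiable.

Conversely, if $\varphi$ is satisfiable, cycle through terms selected as in $(\star)$. Player $0$ wins, and by (b) so does the owner of every visited guard. Lemma 10 gives an SPE with this outcome.

*Streett with $k\ge2$.* The values are $1,\dots,k$, and there are no guards. Player $0$ wins every play, so every play is the outcome of an SPE. Each other player $i$ has the Streett pairs $(V,R^i_j)_{j\le k}$ and is required to lose. His gadget of value $a$ is one vertex, and $R^i_j$ consists of his gadgets of values other than $j$. He loses exactly when at most one of his values is traversed infinitely often. By $(\star)$, the thresholds can be met if and only if $\varphi$ is satisfiable. ∎

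To reach base $3$, we use three states of a player: his set was visited before the clause chain, it is first visited after the chain, or it is never visited. Guards test the final payoff. Subgame perfection lets us also test what has already happened.

*Proof of Theorem 6, part 3, for Reachability and Safety.* Let $b=3t$. A codeword is a pair $I\subset J$ of sets of players of a group, with $|I|=t$ and $|J|=2t$. The number of codewords is the largest of at most $(b+1)^2$ trinomial coefficients that sum to $3^b$. Hence
$$|C|=\frac{(3t)!}{(t!)^3}\ge\frac{3^b}{(b+1)^2},$$
and $\ell/b$ tends to $\log_23$.

Besides player $0$, there is a *watcher* $z$. There are three sinks: $\top$, $\bot$ and $\mathit{end}$. The main part of the game has three successive stages.

1. *Opening.* For each group $\gamma$, player $0$ moves through a vertex that names a set $I_\gamma$ of $t$ players of $\gamma$, of his choice.
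2. *The clause chain.*
3. *Closing.* For each group $\gamma$, he moves through a vertex that names a set $K_\gamma$ of players of $\gamma$, of his choice. Its size is $t$ for Reachability and $2t$ for Safety. The play then enters $\mathit{end}$.

For a player $i$ of a group, let $M_i$ be the set of opening and closing vertices that name a set containing $i$. The objectives are given by the following sets.

| | $F_0$ | $F_z$ | $F_i$ |
|---|---|---|---|
| Reachability | $\{\mathit{end}\}$ | $\{\top\}$ | $M_i\cup\{\top\}$ |
| Safety | $\{\top,\bot\}$ | $\{\bot,\mathit{end}\}$ | $M_i\cup\{\bot\}$ |

In both cases, player $0$ wins exactly at $\mathit{end}$ and the watcher wins exactly at $\top$. The only constraint is that player $0$ wins.

All exits of guards lead to $\top$. A *probe of $i$* is a vertex of a term path owned by the watcher. It has an additional edge to a vertex of player $i$ whose successors are $\top$ and $\bot$. The path of the term $(\gamma,(I,J))$ consists of a probe of each $i\in I$, followed by

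- a guard of each $i\in J$, for Reachability;
- a guard of each player of $\gamma$ outside $J$, for Safety.

Suppose that the outcome of a weak SPE reaches $\mathit{end}$, and let $(\gamma,(I,J))$ be a term on it.

We first show that $I=I_\gamma$. Assume that $i\in I\setminus I_\gamma$. At the probe of $i$, the set $F_i$ has not been visited. If the watcher leaves the path there, player $i$ wins by choosing $\top$ and loses by choosing $\bot$. The weak SPE thus prescribes $\top$. The watcher then wins by changing one move, a contradiction. So $I\subseteq I_\gamma$, and the two sets have the same size.

We next show that $J=I_\gamma\cup K_\gamma$.

- For Reachability, each $i\in J$ can win by his exit, so he wins the outcome. Thus $J\subseteq I_\gamma\cup K_\gamma$, and the latter set has at most $2t$ elements.
- For Safety, a player of $\gamma$ outside $J$ is outside $I=I_\gamma$. He can win by his exit, so he wins the outcome. Thus $I_\gamma\cup K_\gamma\subseteq J$, and the former set has at least $2t$ elements.

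All terms of $\gamma$ on the outcome therefore carry the same codeword. By $(\star)$, $\varphi$ is satisfiable.

Conversely, take a satisfying assignment and, for each group $\gamma$, a codeword $(I,J)$ naming its restriction to $\gamma$. Choose $I_\gamma=I$. Choose $K_\gamma=J\setminus I$ for Reachability and $K_\gamma=J$ for Safety. Cross each clause by a supporting term that carries the chosen codeword of its group.

The resulting play is won by player $0$ and by the owners of all its guards. The only loser who can leave it is the watcher, at a probe of some $i\in I_\gamma$. There $F_i$ has already been visited, so $i$ is indifferent between $\top$ and $\bot$. Choosing $\bot$ is an SPE of that subgame, and the watcher loses it. Lemma 10 applies. This completes the proof of Theorem 6. ∎

**The number of players as the only parameter.** We now let the numbers of pairs and colors grow with the input.

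**Theorem 11.** *Consider the constraint problem for weak SPEs with Rabin, Streett or Muller objectives, parameterized by $n$.*

1. *It is W[P]-hard for Rabin and for Streett objectives, and W[SAT]-hard for Muller objectives.*
2. *In all three cases it can be solved in polynomial time with queries of parameter $n$ to a problem in W[P]. Hence, for Rabin and for Streett objectives, it is in FPT if and only if FPT = W[P].*
3. *For Streett objectives it can be solved in time $2^nN^{\lambda+O(1)}$, where $\lambda$ is the number of players with $y_i=0$.*
4. *In all three cases, for each fixed $n\ge2$, it can be solved in time $O(N^{n+c})$, where $c$ is an absolute constant. Under SETH, it cannot be solved in time $O(N^{n-1-\varepsilon})$ for any $\varepsilon>0$.*

*The lower bounds also hold for SPEs.*

*Proof.* The upper bounds come from the decision algorithm. By Lemma 7, we may take $t_i\le N+1$ in Lemma 8. This gives the upper bound of part 4. A path test can also be decided by guessing $u$ and the $n$ options, which takes $O(n\log N)$ bits, and then applying Fact 2. So path tests are in W[P], which gives part 2 once part 1 is proved. For Streett objectives, $\prod_it_i$ is at most $2^nN$ in the tests of Lemma 9 and at most $2^nN^\lambda$ in the final test. This gives part 3.

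In the lower bounds, player $0$ owns all vertices and wins all plays. Every play is then the outcome of an SPE, and the question is whether some play meets the thresholds.

For part 1 we use the following result of [1]. Deciding whether a monotone circuit is satisfied by an assignment with at most $\kappa$ true inputs is W[P]-complete with parameter $\kappa$. For monotone formulas it is W[SAT]-complete. (By monotonicity, the versions with "exactly $\kappa$" and "at most $\kappa$" are equivalent.) Let the inputs be $1,\dots,m$.

*Rabin and Streett.* Take the complete directed graph, with loops, whose vertices are the inputs, the gates, and the pairs $(i,j)$ with $1\le i\le\kappa$ and $1\le j\le m$. Player $i\in\{1,\dots,\kappa\}$ has the Rabin pairs
$$\bigl(V,\ \{(i,j'):j'\ne j\}\bigr),\qquad 1\le j\le m.$$
He wins exactly when at most one vertex $(i,j)$ is visited infinitely often. Let $\mathcal S$ be the Streett objective with the following pairs:

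- $(V,\{o\})$, where $o$ is the output gate;
- $(\{g\},\{g'\})$, for each AND gate $g$ and each child $g'$ of $g$;
- $(\{g\},\text{children of }g)$, for each OR gate $g$;
- $(\{j\},\{(1,j),\dots,(\kappa,j)\})$, for each input $j$.

Player $\kappa+1$ has the complement of $\mathcal S$, which is a Rabin objective. We require that he loses and that players $1,\dots,\kappa$ win.

Suppose that $\rho$ meets these thresholds. Then $\mathrm{Inf}(\rho)$ contains at most $\kappa$ inputs. Set them to true. By induction on the circuit, every gate in $\mathrm{Inf}(\rho)$ is true, and this includes $o$. Conversely, let $\{j_1,\dots,j_s\}$ satisfy the circuit, with $s\le\kappa$. A play that cycles through the true inputs, the true gates and the vertices $(i,j_i)$ meets the thresholds.

The game has $\kappa+2$ players, so this is a parameterized reduction. For Streett objectives, complement the objectives and the required payoffs of players $1,\dots,\kappa+1$.

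*Muller.* Turn the monotone formula into an acyclic graph with an entry and an exit. An occurrence of input $j$ becomes a choice among $\kappa$ fresh vertices, labeled $(1,j),\dots,(\kappa,j)$. Conjunction is composition in series, and disjunction is composition in parallel. Add an edge from the exit to the entry.

Player $i\in\{1,\dots,\kappa\}$ gives color $j$ to the vertices labeled $(i,j)$ and color $m+1$ to all others. His family consists of $\{m+1\}$ and the sets $\{j,m+1\}$, and he is required to win.

In a play won by all these players, at most $\kappa$ inputs appear in labels from some point on. One later traversal of the graph shows that these inputs satisfy the formula. Conversely, a satisfying set $\{j_1,\dots,j_s\}$ with $s\le\kappa$ gives a traversal that uses only labels $(i,j_i)$. Repeating it forever meets the thresholds.

*Lower bound of part 4.* Take a CNF formula $\varphi$ with $m$ variables, and add the clause $X\vee\neg X$ for each variable $X$. Build a ring in which player $0$ crosses each clause through a vertex representing one of its literals. Divide the variables evenly among the other $n-1$ players.

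For each assignment $\alpha$ of his variables, player $i$ has the Rabin pair $(V,R_\alpha)$, where $R_\alpha$ is the set of literal vertices falsified by $\alpha$. All these players win exactly when the literals visited infinitely often are consistent. Some play achieves this if and only if $\varphi$ is satisfiable.

For Streett objectives, use the same pairs and require these players to lose. For Muller objectives, player $i$ has one color for each of his literals and one neutral color for all other vertices. His family lists, for each $\alpha$, the literals true under $\alpha$ together with the neutral color. The added clauses ensure that he again wins exactly when his recurring literals are consistent.

In each case $N\le2^{m/(n-1)}|\varphi|^{O(1)}$. For $n\ge3$ and $0<\varepsilon<1$, building the instance and solving it in time $O(N^{n-1-\varepsilon})$ would take time $2^{m(1-\varepsilon/(n-1))}|\varphi|^{O(1)}$, contradicting SETH. For $n=2$ the same bound follows without building the instance, since each of its bits can be computed on demand in time $|\varphi|^{O(1)}$. ∎

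## 5 Conclusion and future work

Under SETH, we have determined the exact exponential dependence on the number of players of the constraint problem for weak SPEs, for all seven kinds of objectives shown hard in [4]. The same bases are optimal for SPEs when the number of pairs or colors is fixed. We have also shown that the number of players alone does not give fixed parameter tractability for Rabin and Streett objectives unless FPT = W[P], nor for Muller objectives unless FPT = W[SAT].

Two questions remain. For Muller objectives, our parameterized bounds leave a gap between W[SAT] and W[P]. For Reachability and Safety, our algorithm stores an exponential table, and we do not know whether time $3^nN^{O(1)}$ can be achieved in polynomial space.
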